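\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\begin{document}
\title{\bf An elementary proof of asymptotic normality\\ for multi-graphon regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the central limit theorem of Chandna and Maugis for averages over a collection of networks, evaluated at estimated nodal positions. The theorem is false as printed, and so is the $\log n/n$ position rate on which its proof rests. We give short counterexamples, correct the statement, and prove the corrected theorem throughout the original sampling regime, with no upper bound on the number of networks. The simplification comes from reporting positions as normalized ranks. Errors in the ranks then cancel to first order, so that an accuracy of about $n^{-1/4}$ suffices, and an explicit sorting rule attains it. The proof needs only Taylor's formula, Bernstein's inequality and the classical central limit theorem.
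\end{abstract}

\section{Introduction}
Many studies record several networks on one set of nodes, for instance one per day or one per subject. Chandna and Maugis~\cite{CM} describe $m$ such networks on $n$ nodes by a multi-graphon $f(x_i,x_j;z_l)$, with a latent position $x_i$ for each node and $z_l$ for each network. They estimate the $x_i$ and use the estimates $\hat x_i$ as design points in a regression. Their main result~\cite[Theorem~2]{CM} asserts that the resulting averages are asymptotically normal, at the rate available when the positions are known.

Their proof aims to make $\hat x_i-x_i$ negligible term by term. It combines a concentration bound for the nodal distances of~\cite{Airoldi} with graphon purification~\cite{Lovasz}, the convergence rate of ordinal embedding~\cite[Theorem~3]{Arias}, and uniform spacings~\cite{Pyke}, to claim an error of order $\log n/n$. It concludes with the theory of two-sample U-statistics~\cite{Grams}. We are not aware of a later proof or correction.

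We propose a route that uses none of these results. Suppose that $\hat x_1,\dots,\hat x_n$ is a rearrangement of the grid $\{k/(n+1):k\in[n]\}$. For a Lipschitz function $g$ with primitive $G$, Taylor's formula gives
\begin{equation}\label{eq:key}
\frac1n\sum_i g(\hat x_i)(x_i-\hat x_i)
=\frac1n\sum_i G(x_i)-\int_0^1G+O\Big(\frac1n+\frac1n\sum_i(x_i-\hat x_i)^2\Big),
\end{equation}
because $n^{-1}\sum_iG(\hat x_i)$ is the same Riemann sum for every rearrangement. The left side is the first-order effect of estimating the positions. The right side is a centered i.i.d.\ average plus a \emph{squared} error. Thus \eqref{eq:key} produces the normal limit and, at the same time, lowers the required accuracy to about $n^{-1/4}$.

What we prove is a corrected theorem, since the printed one is false. Its scaling, centering and normalization must be changed, and its implicit identifiability hypothesis must be stated. We also replace ordinal embedding~\cite{Terada} by a sorting rule, because ordinal embedding can be inconsistent even with noise-free distances. Section~\ref{sec:changes} gives a counterexample for each of these points. The sparsity condition of~\cite{CM} is kept unchanged, and the condition $m=o((n/\log n)^2)$ is dropped.

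Our sorting rule draws on the seriation literature. The closest work is~\cite{IGV}, whose procedure also obtains coarse comparisons from a thresholded distance graph, refines them locally, and sorts the resulting scores; see also~\cite{JS}. Those papers treat Robinson matrices and graphons, a shape constraint we do not impose. Graph distances (e.g.~\cite{ACPV}), local linear approximation of a curve~\cite{RKA}, and longer walks for comparing nodes in sparse data~\cite{BCLS,CM} are established devices. Integrated scores such as $G$ are familiar from rank statistics~\cite{CS}, and limit theorems with estimated positions are known for random dot product graphs~\cite{ATPP,LL}. No result from these papers is used in our proofs.

\section{Model and assumptions}
We use the model of~\cite{CM}. There $f$ has unit integral, so we take it to be bounded rather than bounded by one.

\begin{Definition}[Smooth multi-graphon]
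A smooth multi-graphon is a measurable $f:[0,1]^3\to[0,\infty)$ such that $f(u,v;z)$ is symmetric and twice continuously differentiable in $(u,v)$, with $f$ and these derivatives bounded uniformly in $z$. Its flattening is $\bar f(u,v)=\int_0^1f(u,v;z)\,dz$.
\end{Definition}

\begin{Definition}[Sampling model]
The positions $x_1,\dots,x_n$ are i.i.d.\ $\mathrm U[0,1]$. Independently of them, the pairs $(z_l,\check z_l)$, $l\in[m]$, are i.i.d.\ copies of $(z,\check z)$, where $z\sim\mathrm U[0,1]$ and $\E(\check z-z)^2<\infty$. Given these variables, the $A_{ijl}=A_{jil}$, $i<j$, are independent $\mathrm{Bernoulli}(\rho_nf(x_i,x_j;z_l))$, and $A_{iil}=0$. We observe the matrices $A_l$ and the covariates $\check z_l$.
\end{Definition}

\begin{Definition}[Separation]
We say that $f$ separates positions if, for some $c>0$ and all $u,u'$,
\begin{equation}\label{eq:sep}
\dist(u,u'):=\int_0^1\big(\bar f(u,v)-\bar f(u',v)\big)^2dv\ \geq\ c^2(u-u')^2 .
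\end{equation}
\end{Definition}

\begin{Remark}
Separation is weaker than what the argument of~\cite{CM} requires. Recovering the $x_i$ through~\cite[Theorem~3]{Arias} presupposes that $\dist(u,u')=\Phi(|u-u'|)^2$ for a strictly increasing $\Phi\ge0$. The triangle inequality in $L^2$ then gives $\Phi(1)\le\lceil1/t\rceil\Phi(t)\le2\Phi(t)/t$ for $0<t\le1$, which is \eqref{eq:sep} with $c=\Phi(1)/2$.
\end{Remark}

All limits are taken as $n,m\to\infty$, and \emph{with high probability} means with probability tending to one. We write $\rho=\rho_n$ and
\[
\epsilon=(\rho^2m^2n)^{-1},\qquad \sigma^2=(\rho mn)^{-1}=\sqrt{\epsilon/n},\qquad \delta=n^{-1/5}.
\]
Norms are normalized: $\langle y,y'\rangle=n^{-1}\sum_jy_jy'_j$ and $\|y\|^2=\langle y,y\rangle$ on $\mathbb R^n$, and $\|R\|^2=n^{-2}\sum_{k,j}R_{kj}^2$ for matrices. The letter $C$ denotes constants that do not depend on $n$, $m$ or $\rho$.

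\section{Latent position estimation via sorting}
This section constructs the estimates $\hat x_i$. Proposition~\ref{prop:profile} represents the nodes as noisy points on a smooth curve, and Proposition~\ref{prop:sort} orders such points. Proofs are in Appendix~\ref{app}.

\subsection{Node profiles}
We describe each node by its counts of walks of length three, with each step taken in a different third of the sample.

\begin{algorithm}[ht]
\KwInput{Adjacency matrices $A_1,\dots,A_m$}
\KwOutput{Profiles $y_1,\dots,y_n\in\mathbb R^n$}
Split $[m]$ into $S_1,S_2,S_3$, each of size at least $\lfloor m/3\rfloor$, and set $B^{(p)}=(\rho|S_p|)^{-1}\sum_{l\in S_p}A_l$\;
Set $R_{kj}=\min\{n^{-1}(B^{(2)}B^{(3)})_{kj},\ \log n\}$ for all $k,j$\;
Let $y_i$ be the $i$th row of $n^{-1}B^{(1)}R$\;
\caption{Node profiles.}\label{alg:profile}
\end{algorithm}

Call a twice differentiable curve $\Gamma:[0,1]\to\mathbb R^n$ \emph{$K$-regular} if, for all $u,u'$,
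\[
\|\Gamma'(u)\|\le K,\qquad\|\Gamma''(u)\|\le K,\qquad\|\Gamma(u)-\Gamma(u')\|\ge|u-u'|/K .
\]
Let $u_i=\operatorname{rank}(x_i)/(n+1)$ denote the true normalized ranks.

\begin{Proposition}[Profiles]\label{prop:profile}
Let $f$ be smooth and separate positions, and let $\epsilon\to0$. There are a constant $K$ and a random curve $\Gamma$ such that $y_i=\Gamma(u_i)+e_i$, where $n^{-1}\sum_i\|e_i\|^2=O_p(\sigma^2+1/n)$ and, with high probability, $\Gamma$ is $K$-regular and $\max_i\|e_i\|\le\delta$.
\end{Proposition}

\subsection{Node ordering}
Distant points are compared through their graph distances from one end of the curve. Nearby points are compared by projection on a short chord. Ties are broken arbitrarily, and if the graph in Step~1 is disconnected, any ordering is returned.

\begin{algorithm}[ht]
\KwInput{Profiles $y_1,\dots,y_n$}
\KwOutput{A rearrangement $\hat x$ of the grid $\{k/(n+1):k\in[n]\}$}
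Join $i$ and $j$ when $\|y_i-y_j\|\le3\delta$. With $d$ the graph distance and $(\alpha,\beta)$ a pair maximizing it, set $\ell_i=d(\alpha,i)$\;
For each $i$, let $\mathcal N_i=\{j:\|y_j-y_i\|\le\sqrt\delta\}$, let $k=k(i)$ maximize $\|y_k-y_i\|$ over $\mathcal N_i$, and set $w_i=\operatorname{sign}(\ell_k-\ell_i)\,(y_k-y_i)$\;
Set $b_i=\#\{j\notin\mathcal N_i:\ell_j<\ell_i\}+\#\{j\in\mathcal N_i:\langle y_j-y_i,w_i\rangle\le0\}$ and $\hat x_i=\operatorname{rank}(b_i)/(n+1)$\;
\caption{Position estimator.}\label{alg:sort}
\end{algorithm}

\begin{Proposition}[Sorting]\label{prop:sort}
Let $y_i=\Gamma(u_i)+e_i$, where $u$ is a rearrangement of the grid, $\Gamma$ is $K$-regular and $\max_i\|e_i\|\le\delta$. For $n\geq n_0(K)$, either the output $\hat x$ of Algorithm~\ref{alg:sort} or its reflection $1-\hat x$ satisfies
\[
\|\hat x-u\|^2\le\frac Cn\sum_i\|e_i\|^2\quad\text{and}\quad\max_i|\hat x_i-u_i|\le C\delta,
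\]
where $C$ depends only on $K$.
\end{Proposition}

The reflection is unavoidable, since $f(1-u,1-v;z)$ generates data with the same law as $f$. It is all that remains of the similarity transform allowed in~\cite{CM}. From now on, $\hat x$ denotes whichever of the two orientations is closer to $x$ in $\|\cdot\|$.

\begin{Theorem}\label{thm:pos}
Let $f$ be smooth and separate positions, and let $\epsilon\to0$. Then $\|\hat x-x\|^2=O_p(\sigma^2+1/n)$, and $\max_i|\hat x_i-x_i|\le C\delta$ with high probability.
\end{Theorem}

The rate $\log n/n$ claimed in~\cite[Theorem~1]{CM} is in general out of reach. The gap lies in~\cite[Proposition~2]{CM}, where a constant depending on the difference of two distances is used uniformly over all quadruples of nodes. For a counterexample take
\[
f_0(u,v;z)=1+\tfrac12z^2(2u-1)(2v-1),
\]
for which $\dist(u,u')$ is a positive multiple of $(u-u')^2$, the ideal case for ordinal embedding. The following two-point bound is not needed for the main theorem; related lower bounds appear in~\cite{JS,IGV}.

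\begin{Proposition}\label{prop:lower}
Let $f=f_0$, $\rho\le1/2$ and $\rho m=o(n/\log^2n)$. For any estimator $\tilde x$ and any fixed $M$, the probability that some similarity $\Lambda$ satisfies $\max_i|\Lambda\tilde x_i-x_i|\le M\log n/n$ is at most $1/2+o(1)$.
\end{Proposition}

\section{Multi-graphon estimation}
As in~\cite{CM}, let $h$ be symmetric in its first two arguments and linear in the fourth. We allow an intercept:
\[
h(u,v,s,a)=h_0(u,v,s)+h_1(u,v,s)\,a .
\]
Call $h$ \emph{admissible} if $h_0$ and $h_1$ are measurable, Lipschitz in $(u,v)$ uniformly in $s$, and bounded in absolute value by $C(1+|s|)$. This makes precise the requirement in~\cite{CM} that $h$ and its derivatives be finite. The proof there uses a Lipschitz bound, and mere finiteness almost everywhere would admit $h=a/s$, whose mean can be infinite. Define
\begin{align*}
T_n&=\frac1{n^2m}\sum_{i,j,l}h\big(\hat x_i,\hat x_j,\check z_l,A_{ijl}/\rho\big),\\
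Q(z,s)&=\int_{[0,1]^2}h\big(u,v,s,f(u,v;z)\big)\,du\,dv,\qquad\theta=\E Q(z,\check z),\\
G(t)&=2\int_0^t\!\int_0^1\E\big[h_1(u,v,\check z)\,\partial_1f(u,v;z)\big]\,dv\,du ,
\end{align*}
and put $\Sigma_x=\var G(x_1)$ and $\Sigma_z=\var Q(z,\check z)$.

\begin{Theorem}\label{thm:clt}
Let $f$ be smooth and separate positions, let $h$ be admissible, and let $\epsilon=o(1/\log n)$. Then
\begin{equation}\label{eq:lin}
T_n-\theta=\frac1n\sum_i\big(G(x_i)-\E G(x_1)\big)+\frac1m\sum_l\big(Q(z_l,\check z_l)-\theta\big)+o_p(n^{-1/2}).
\end{equation}
Consequently, if $n/(n+m)\to\lambda\in[0,1]$, then in distribution
\begin{equation}\label{eq:clt}
\sqrt{\frac{nm}{n+m}}\,(T_n-\theta)\to\mathrm{Normal}\big(0,\ (1-\lambda)\Sigma_x+\lambda\Sigma_z\big).
\end{equation}
In particular, for $0<\lambda<1$, $\sqrt{n+m}\,(T_n-\theta)\to\mathrm{Normal}(0,\Sigma)$ with $\Sigma=\Sigma_x/\lambda+\Sigma_z/(1-\lambda)$.
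\end{Theorem}

The rate in \eqref{eq:clt} is the usual rate with observed positions. The variance is that of an oracle who knows the true ranks, since the proof applies equally to $\hat x=u$. Indeed it applies to any rearrangement of the grid that satisfies the bounds of Theorem~\ref{thm:pos}.

\begin{Remark}
For replicated networks, $f$ does not depend on $z$ and $h$ does not depend on $s$. Then $Q$ is constant, and \eqref{eq:lin} gives $\sqrt n\,(T_n-\theta)\to\mathrm{Normal}(0,\Sigma_x)$ whatever the ratio $m/n$. This is the counterpart of~\cite[Theorem~3]{CM}.
\end{Remark}

\subsection{Comparison with the printed statement}\label{sec:changes}
The statement in~\cite{CM} has $A_{ijl}$ in place of $A_{ijl}/\rho$, the factor $\sqrt{n+m}$ for all $m$, and $f(u,v;\check z)$ in the centering. It has no identifiability hypothesis and takes $\hat x$ from ordinal embedding. Each of these features causes a failure. In the examples below, $\rho=1/\log n$ and $m=\lfloor\sqrt n\rfloor$, which satisfy the growth conditions of~\cite{CM}. Unless stated otherwise, $f=f_0$ and $\check z=z$.
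\begin{enumerate}
\item \emph{Scaling.} For $h=a$, the unscaled average tends to $0$, while the centering equals $1$.
\item \emph{Normalization.} For $h=sa$, which does not involve $\hat x$, we have $\theta=1/2$ and $T_n=m^{-1}\sum_lz_l+o_p(n^{-1/2})$. Hence $\sqrt{n+m}\,(T_n-\theta)$ is not tight.
\item \emph{Centering.} Let $\check z$ be $z$ rounded to the nearest integer, and $h=(2u-1)(2v-1)a$. Even with the true positions, $T_n\to\E z^2/18=1/54$. The printed centering is $\E\check z^2/18=1/36$.
\item \emph{Identifiability.} The graphons $1+\cos(2\pi ku)\cos(2\pi kv)$, $k=1,2$, generate data with the same law. For the reflection-invariant $h=a\cos(2\pi u)\cos(2\pi v)$, their values of $\theta$ are $1/4$ and $0$. No statistic converges to both.
\item \emph{Estimator.} Let $f=1+\psi(u)\psi(v)$ with $\psi(u)=u+u^2-5/6$; this $f$ separates positions. The points $\psi(x_i)$ are an exact ordinal embedding of the noise-free distances. Their law is skewed, so no similarity gives them the first three moments of $\mathrm U[0,1]$. With these positions, consistency fails for one of $h=(u^k+v^k)a$, $k=1,2,3$.
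\end{enumerate}

\section{Conclusion}
When nodal positions are reported as ranks, their errors affect smooth network averages only at second order. This reduces the corrected central limit theorem to a mean square bound for a sorting rule. It also gives the sparsity condition of~\cite{CM} a direct meaning: the squared position error $\sigma^2=\sqrt{\epsilon/n}$ is negligible against $n^{-1/2}$ exactly when $\epsilon\to0$. We make no claim about the output of the ordinal embedding algorithm of~\cite{Terada}, or about multi-graphons that violate \eqref{eq:sep}.

\appendix
\section{Proofs}\label{app}
We use Bernstein's inequality~\cite[Section~2.8]{BLM} in the following form. If $X_k$ are independent and centered, with $|X_k|\le M$ and $\sum_k\var X_k\le V$, then for $t>0$,
\begin{equation}\label{eq:bern}
\mathbb P\Big(\Big|\sum_kX_k\Big|>\sqrt{2Vt}+Mt\Big)\le2e^{-t}.
\end{equation}
Given $x_i$, the variable $\operatorname{rank}(x_i)-1$ is $\mathrm{Binomial}(n-1,x_i)$. Its variance and \eqref{eq:bern} give
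\begin{equation}\label{eq:rank}
\|u-x\|^2=O_p(1/n),\qquad\max_i|u_i-x_i|=o_p(\delta).
\end{equation}
For $i\ne j$ put $\xi_{ijl}=A_{ijl}/\rho-f(x_i,x_j;z_l)$. Given the positions and covariates, the $\xi_{ijl}$ with $i<j$ are independent and centered, and their absolute values and variances are at most $C/\rho$.

\begin{proof}[Proof of Proposition~\ref{prop:profile}]
Let $f^{(p)}=|S_p|^{-1}\sum_{l\in S_p}f(\cdot,\cdot;z_l)$. Let $F$ be the self-adjoint operator on $L^2[0,1]$ with kernel $\bar f$, and let $r(u,v)=\int\bar f(u,t)\bar f(t,v)\,dt$ be the kernel of $F^2$. Define
\[
\Gamma(u)=\frac1n\sum_kf^{(1)}(u,x_k)\,R_{k\cdot}\,.
\]

\emph{The matrix $R$.} Fix $k\ne j$. Given the positions, the products $B^{(2)}_{ki}B^{(3)}_{ij}$, $i\notin\{k,j\}$, are independent, with means $f^{(2)}(x_k,x_i)f^{(3)}(x_i,x_j)$ and second moments at most $C(1+1/(\rho m))^2$. Hence $n^{-1}(B^{(2)}B^{(3)})_{kj}$ has conditional variance $O(1/n+\epsilon)$. Its conditional mean differs from $r(x_k,x_j)$ by a variable of second moment $O(1/m+1/n)$. Truncation at $\log n\ge\sup r$ only reduces the error, and the diagonal contributes $O(\log^2n/n)$ to the squared norm. Therefore
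\begin{equation}\label{eq:R}
\big\|R-[r(x_k,x_j)]_{k,j}\big\|=o_p(1).
\end{equation}
In particular $\|R\|\le C$ with high probability, and then $\|\Gamma'\|,\|\Gamma''\|\le C$ by Cauchy--Schwarz.

\emph{The lower bound on $\Gamma$.} Consider the difference quotient
\[
q_{u,u'}(v)=\int_0^1\partial_1\bar f\big(u+t(u'-u),v\big)\,dt,
\]
and let $q^{(1)}_{u,u'}$ be its analogue for $f^{(1)}$. Then $\|\Gamma(u)-\Gamma(u')\|=|u-u'|\,D_n(u,u')$, where
\[
D_n(u,u')=\Big\|\frac1n\sum_kq^{(1)}_{u,u'}(x_k)R_{k\cdot}\Big\|.
\]
For fixed $u,u'$, replacing $R$ by $r$ and $q^{(1)}$ by $q$ changes $D_n$ by $o_p(1)$, by \eqref{eq:R} and Cauchy--Schwarz. The $j$th coordinate then equals $(F^2q_{u,u'})(x_j)$ up to an error of second moment $O(1/n)$. So $D_n(u,u')\to D(u,u'):=\|F^2q_{u,u'}\|_{L^2}$ in probability. The convergence is uniform on $[0,1]^2$, since $D$ is Lipschitz and $D_n$ is $C\|R\|$-Lipschitz.

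By compactness, it remains to see that $D$ never vanishes. If $F\varphi=0$, then $\int\bar f(u,v)\varphi(v)\,dv=0$ for every $u$, and differentiating shows that $q_{u,u'}\perp\varphi$. Thus $q_{u,u'}$ is orthogonal to $\ker F=\ker F^2$. Also $\|q_{u,u'}\|_{L^2}\ge c$ by \eqref{eq:sep}, the case $u=u'$ following by continuity. Hence $F^2q_{u,u'}\ne0$.

\emph{The errors.} The $j$th coordinate of $y_i-\Gamma(x_i)$ is
\[
\frac1{n|S_1|}\sum_{k\ne i}\sum_{l\in S_1}\xi_{ikl}R_{kj}+O\Big(\frac{\log n}n\Big).
\]
Condition on the positions and on $R$, which does not use the networks in $S_1$. The terms of the sum are independent, centered and bounded by $C\sigma^2\log n$, and their total variance is at most $C\sigma^2n^{-1}\sum_kR_{kj}^2$. Averaging over $i$ and $j$ gives $n^{-1}\sum_i\|y_i-\Gamma(x_i)\|^2=O_p(\sigma^2+1/n)$. By \eqref{eq:bern} with $t=3\log n$, with high probability all $n^2$ coordinates are $O(\sigma\log^2n+\log n/n)$. This is $o(\delta)$, because $\sigma=o(n^{-1/4})$. Finally, \eqref{eq:rank} and the bound on $\Gamma'$ let us replace $x_i$ by $u_i$.
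\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sort}]
Reflect $u$ and $\Gamma$ if necessary so that $u_\alpha\le u_\beta$, and relabel the nodes so that $u_i=i/(n+1)$.

\emph{Distant pairs.} Two nodes are adjacent if $|u_i-u_j|\le\delta/K$, and only if $|u_i-u_j|\le5K\delta$. So for large $n$ the graph is connected, and
\[
\frac{|u_i-u_j|}{5K\delta}\le d(i,j)\le1+\frac{2K|u_i-u_j|}\delta .
\]
If $i\le j\le k$, a shortest path from $i$ to $k$ visits a node whose position is within $5K\delta$ of $u_j$. Therefore
\[
d(i,k)\ge d(i,j)+d(j,k)-C_0,\qquad C_0=2+20K^2.
\]
In particular $d(\alpha,\beta)\ge d(1,\beta)\ge d(1,\alpha)+d(\alpha,\beta)-C_0$, so $d(1,\alpha)\le C_0$. For $i<j$ it follows that
\[
\ell_j-\ell_i\ge d(1,j)-d(1,i)-2C_0\ge d(i,j)-3C_0 .
\]
If $\|y_j-y_i\|\ge\sqrt\delta/2$, then $d(i,j)\ge1/(6\sqrt\delta)>3C_0$, so $\ell$ orders $i$ and $j$ correctly. This covers every $j\notin\mathcal N_i$. It also covers $k=k(i)$: consecutive profiles are within $3\delta$ of each other and $\mathcal N_i\ne[n]$, so $\|y_k-y_i\|\ge\sqrt\delta-3\delta$.

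\emph{Nearby pairs.} For $j\in\mathcal N_i$ we have $|u_j-u_i|=O(\sqrt\delta)$, and hence, with remainders measured in $\|\cdot\|$,
\[
y_j-y_i=(u_j-u_i)\big(\Gamma'(u_i)+O(\sqrt\delta)\big)+e_j-e_i .
\]
Taking $j=k$, for which $|u_k-u_i|\ge\sqrt\delta/(2K)$, gives $w_i/|u_k-u_i|=\Gamma'(u_i)+O(\sqrt\delta)$. Thus
\[
\frac{\langle y_j-y_i,w_i\rangle}{|u_k-u_i|}=(u_j-u_i)\big(\|\Gamma'(u_i)\|^2+O(\sqrt\delta)\big)+O\big(\|e_i\|+\|e_j\|\big),
\]
where $\|\Gamma'(u_i)\|\ge1/K$. Say that $i$ \emph{misplaces} $j$ if $j>i$ is counted in $b_i$, or $j<i$ is not. We have shown that this can happen only when
\begin{equation}\label{eq:mis}
1\le|i-j|\le\max(t_i,t_j),\qquad t_i:=Cn\|e_i\|.
\end{equation}

\emph{Counting.} Let $\nu_i$ be the number of nodes misplaced by $i$. Then $|b_i-i|\le\nu_i\le2\max_jt_j\le Cn\delta$. The sum $\sum_i\nu_i^2$ counts the triples $(i,j,j')$ in which $i$ misplaces both $j$ and $j'$. Let $p$ be a member of such a triple with the largest $t_p$. By \eqref{eq:mis}, $t_p\ge1$ and the other two members are within $2t_p$ of $p$. Hence
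\[
\sum_i(b_i-i)^2\le\sum_i\nu_i^2\le3\sum_p(5t_p)^2\le Cn^2\sum_p\|e_p\|^2 .
\]
Among all permutations of $[n]$, the rank vector of $b$ is closest to $b$ in both the Euclidean and the maximum norm, since undoing an inversion increases neither distance. Its distance from $(1,\dots,n)$ is therefore at most twice that of $b$. Dividing by $n+1$ gives both bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Propositions~\ref{prop:profile} and~\ref{prop:sort} and \eqref{eq:rank} give both bounds for one orientation. With high probability it is the closer one, because the two orientations are at distance $3^{-1/2}+o(1)$ from each other.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Put $\kappa=(n\log n)^{-1/2}$. The condition $\epsilon=o(1/\log n)$ says that $\sigma^2=o(\kappa)$, so $\|\hat x-x\|^2=o_p(\kappa)$ by Theorem~\ref{thm:pos}. Note also that $m^{-1}\sum_l(1+|\check z_l|)=O_p(1)$. By linearity of $h$,
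\[
T_n=U+N(\hat x)+O_p(1/n),
\]
where the last term accounts for the diagonal, and
\[
U=\frac1{n^2m}\sum_{i,j,l}h\big(\hat x_i,\hat x_j,\check z_l,f(x_i,x_j;z_l)\big),\qquad
N(\tilde x)=\frac2{n^2m}\sum_{i<j}\sum_lh_1(\tilde x_i,\tilde x_j,\check z_l)\,\xi_{ijl}.
\]

\emph{The edge noise.} First, $\E N(x)^2\le C\sigma^2/n=o(1/n)$. As $\hat x$ depends on the edges, we bound $N(\hat x)-N(x)$ by a union bound. Condition on the positions and covariates. With high probability, $\hat x$ belongs to the set of rearrangements $\tilde x$ of the grid with $\|\tilde x-x\|^2\le\kappa$ and $\max_i|\tilde x_i-x_i|\le C\delta$. For each such $\tilde x$, since $h_1$ is Lipschitz, \eqref{eq:bern} applies to $N(\tilde x)-N(x)$ with $V=C\kappa\sigma^2/n$ and $M=C\delta\sigma^2/n$. Take $t=n\log n$. Outside an event of probability at most $2\,n!\,n^{-n}\to0$, all these differences are bounded by
\[
C\sqrt{\kappa\sigma^2\log n}+C\delta\sigma^2\log n=o(n^{-1/2}).
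\]
Hence $N(\hat x)=o_p(n^{-1/2})$.

\emph{The main term.} In $U$, expand $f(x_i,x_j;z_l)$ to first order about $(\hat x_i,\hat x_j)$. The remainders contribute $O_p(\|\hat x-x\|^2)$, and the two linear terms contribute equally by symmetry. The average of a Lipschitz function over $\hat x_1,\dots,\hat x_n$ is a Riemann sum, equal to its integral up to $O(1/n)$. Applying this to both indices in the constant term, and to $j$ in the linear term, gives
\[
U=\frac1m\sum_lQ(z_l,\check z_l)+\frac1n\sum_ig_m(\hat x_i)(x_i-\hat x_i)+O_p\big(1/n+\|\hat x-x\|^2\big),
\]
where
\[
g_m(u)=\frac2m\sum_l\int_0^1h_1(u,v,\check z_l)\,\partial_1f(u,v;z_l)\,dv
\]
has Lipschitz constant $O_p(1)$. Let $G_m(t)=\int_0^tg_m$. We have
\[
g_m(\hat x_i)(x_i-\hat x_i)=G_m(x_i)-G_m(\hat x_i)+O_p(1)(x_i-\hat x_i)^2
\]
uniformly in $i$. So, as in \eqref{eq:key},
\[
U=\frac1m\sum_lQ(z_l,\check z_l)+\frac1n\sum_iG_m(x_i)-\int_0^1G_m+o_p(n^{-1/2}).
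\]
The function $G_m$ is independent of the $x_i$, and is an average of $m$ i.i.d.\ functions with mean $G$. Replacing it by $G$ therefore changes the right side by a centered variable of variance at most $n^{-1}\E\int_0^1(G_m-G)^2=O(1/(nm))$. This proves \eqref{eq:lin}.

The two averages in \eqref{eq:lin} are independent, and each has i.i.d.\ terms of finite variance. The classical central limit theorem gives \eqref{eq:clt}.
\end{proof}

\begin{Remark}
Algorithm~\ref{alg:profile} does not require $\rho$ to be known. Under the normalization $\int\bar f=1$, the edge density $\hat\rho$ of the networks in $S_2\cup S_3$ satisfies $\hat\rho/\rho\to1$ in probability, by Chebyshev's inequality. Using $\hat\rho$ in the algorithm preserves \eqref{eq:R} and the conditional independence of $R$ and $B^{(1)}$, up to a scalar factor $1+o_p(1)$ in $B^{(1)}$ that can be absorbed into $\Gamma$ and the $e_i$.
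\end{Remark}

We close with the lower bound.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $t=M\log n/n$, and reveal $x_2,\dots,x_n$ and all $z_l$. If possible, choose a similarity $\Lambda'$ with $|\Lambda'\tilde x_i-x_i|\le t$ for all $i\ge2$, and estimate $x_1$ by $x_1^*=\Lambda'\tilde x_1$; otherwise set $x_1^*=0$.

Suppose that $\Lambda$ exists as in the statement. With high probability there are $j,k\ge2$ with $x_j+2t<x_1<x_k-2t$. Then $\tilde x_1$ lies between $\tilde x_j$ and $\tilde x_k$. At both of these points $|\Lambda'-\Lambda|\le2t$, so $|x_1^*-x_1|\le3t$.

Let $p(u)=\mathbb P(|x_1^*-u|\le3t\mid x_1=u)$. Moving $x_1$ from $u$ to $u+7t$ changes fewer than $nm$ Bernoulli parameters, all in $[\rho/2,3/4]$, by $O(\rho t)$ each. The Kullback--Leibler divergence between the two laws is thus $O(nm\rho t^2)=o(1)$. The two success events are disjoint, so Pinsker's inequality gives $p(u)+p(u+7t)\le1+o(1)$ uniformly in $u\in[0,1-7t]$. Integrating gives $\int_0^1p\le1/2+o(1)$.
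\end{proof}

\end{document}
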